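# The Confidence Radius of Federated Averaging in Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated neural bandit algorithm FN-UCB predicts rewards with the average of $N$ locally trained networks, yet it gives this average the confidence radius of a single agent. We ask whether the radius can be divided by $\sqrt N$. In the tangent-feature regime, this concerns an average of ridge estimators fitted to adaptively collected data, whose errors are neither independent nor centered. We prove that if the agents apply one policy to identically distributed contexts, the noise radius is $\widetilde O(\sqrt{\gamma/N})$, where $\gamma$ is the local information gain. The bound is free of the ambient dimension and allows any number of agents and policy updates. It requires a polylogarithmic regularizer or a mild reweighting of the samples, and it is optimal up to logarithmic factors. We also show that the radius must grow with the number of arms, unlike that of the pooled estimator. With $2^N$ arms, a single shared policy update can erase the entire benefit of averaging. As an application, the averaged predictor alone attains the regret bound of centralized UCB.

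## 1 Introduction

Dai et al. (2023) introduced FN-UCB, which mixes two upper confidence bounds (UCBs). The first pools the sufficient statistics of all agents. The second averages locally trained parameters, as in federated averaging (McMahan et al., 2017). Their regret bound is
$$\widetilde O\big(\tilde d\sqrt{TN}+\tilde d_{\max}N\sqrt T\big),$$
where $\tilde d$ and $\tilde d_{\max}$ are the global and local effective dimensions. The second term comes from averaging, and it is what $N$ isolated agents would pay. The analysis bounds each local error separately, so the average inherits the single-agent radius $\widetilde O(\tilde d_{\max}^{1/2})$.

This raises a question: **does averaging reduce the noise of estimates that were collected adaptively?** For independent designs it gains a factor $\sqrt N$. In a bandit, however, the noise of one agent influences the later queries of every agent, and a local estimator can have a bias as large as its whole confidence radius. The usual self-normalized inequality does not apply to the average, because every summand has its own random normalizer.

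Our answer has three parts.

- **A shared policy gives the full gain** (Theorem 1). The policy may depend arbitrarily on everyone's past data and may change in every iteration. To our knowledge, no bound that improves with $N$ was known in this setting.
- **The gain has limits that pooling does not have** (Theorem 2). It disappears if the agents use different policies or see differently distributed contexts. Even when they do neither, it can disappear with exponentially many arms.
- **The pooled UCB is dispensable for identically distributed contexts** (Theorem 3). The averaged predictor alone achieves regret $\widetilde O(\tilde d\sqrt{TN}+\tilde dN)$ with $\widetilde O(\tilde d)$ communication rounds.

App. A discusses related works.

## 2 Background and Problem Setting

For wide networks, Dai et al. (2023, Lemma 2 and Step 1 of Lemma 4) reduce their problem to ridge regression on neural tangent features. All our theorems concern this linear model, and we identify a context with its feature vector.

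In iteration $t\in[T]$, agent $i\in[N]$ receives a set $\mathcal X_{t,i}$ of $K$ vectors in the unit ball of $\mathbb R^{p_0}$. The mean reward of a context $z$ is $z^\top\theta^*\in[-1,1]$, with $\|\theta^*\|\le B$. The agent selects a context and a weight in $[0,1]$. It records the weighted context $x_{t,i}$ and the weighted reward $y_{t,i}=x_{t,i}^\top\theta^*+\eta_{t,i}$. Given any history and current contexts, the noises $\eta_{t,1},\dots,\eta_{t,N}$ are independent and $R$-sub-Gaussian.

**Assumption 1.** The sets $\mathcal X_{t,1},\dots,\mathcal X_{t,N}$ are i.i.d. and independent of the past. Their law may depend on $t$. All agents apply the same map from context sets to weighted contexts, and this map may depend on all data from earlier iterations.

Let $V_{t,i}=\lambda I+\sum_{s\le t}x_{s,i}x_{s,i}^\top$ and $S_{t,i}=\sum_{s\le t}\eta_{s,i}x_{s,i}$. The server forms three averages:
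$$\bar\theta_t=\frac1N\sum_iV_{t,i}^{-1}\sum_{s\le t}y_{s,i}x_{s,i},\qquad P_t=\frac1N\sum_iV_{t,i}^{-1},\qquad \gamma_t=\frac1N\sum_i\log\det\frac{V_{t,i}}\lambda .$$
The first two correspond to $\theta_{\rm sync,NN}$ and $V^{-1}_{\rm sync,NN}$ in the "Less Comm." variant of FN-UCB. We have
$$\bar\theta_t-\theta^*=e_t-\lambda P_t\theta^*,\qquad e_t=\frac1N\sum_iV_{t,i}^{-1}S_{t,i}.\tag{1}$$
The shrinkage term satisfies $|\lambda z^\top P_t\theta^*|\le B\sqrt\lambda\|z\|_{P_t}$. Our question concerns the noise term $e_t$.

Throughout, $\delta\in(0,1)$, $C_0$ is a large absolute constant, and
$$\ell=\lceil C_0\log(2KNT/\delta)\rceil,\qquad\rho=\ell^{-7}.$$

## 3 Federated Averaging-Upper Confidence Bound (FA-UCB)

FA-UCB keeps only the second UCB of FN-UCB and uses the radius
$$\beta_t=B\sqrt\lambda+R\ell^6\sqrt{(1+\gamma_t)/N}.$$
Let $t_0$ be the time of the latest communication round (initially $0$), and let $P=P_{t_0}$. In iteration $t$, each agent does the following.

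1. Select $z\in\mathcal X_{t,i}$ maximizing $z^\top\bar\theta_{t_0}+\beta_{t_0}\|z\|_P$, with a common rule for ties.
2. Record the observation with weight $\min\{1,\sqrt\rho/\|z\|_P\}$.
3. Signal the server once $\sum_{t_0<s\le t}\|x_{s,i}\|_P^2\ge1$.

When every agent has signalled, the server recomputes and broadcasts the three averages. If $\lambda\ge\ell^7$, all weights equal $1$.

## 4 Theoretical Analysis

### 4.1 Theoretical Results

**Confidence Bound.** The following is our main result (proof in App. B).

**Theorem 1.** *Let Assumption 1 hold and let $\lambda\ge1/(NT)$. Suppose that the policy always ensures $\|x_{t,i}\|^2_{P_{t-1}}\le\rho$, which is automatic if $\lambda\ge\ell^7$. With probability at least $1-\delta$, for all $t\le T$ and all $z\in\bigcup_{s\le T,\,i\le N}\mathcal X_{s,i}$,*
$$|z^\top e_t|\le R\,\ell^6\sqrt{\frac{1+\gamma_t}{N}}\;\|z\|_{P_t}.$$
*On the same event, $V_{t,i}\preceq2V_{t,j}$ for all $t,i,j$.*

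For i.i.d. contexts and $\lambda\ge\ell^7$, this covers FN-UCB itself when it communicates after every iteration, which is the default in the experiments of Dai et al. (2023).

**Lower Bound.** The next result identifies what limits the gain (proof in App. C).

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge1$ and $1\le r\le\min\{d,N\}$, and put $T=2d\lceil\lambda\rceil+1$.*

*(a) There is an instance satisfying Assumption 1, with $K=2^r$, unit weights, standard Gaussian noise, dimension at most $2d+1$ and $\gamma_T\le5d$, in which a fixed context $z$ satisfies*
$$\Pr\Big(z^\top e_T\ge\frac c\lambda\sqrt{\frac{rd}N}\,\|z\|_{P_T}\Big)\ge c.$$
*The policy consults the data only once.*

*(b) Suppose instead that the agents may use different policies, or may have different context distributions. Then the same holds with $K=3$ and with $\sqrt{rd/N}$ replaced by $\sqrt d$, for every $N$.*

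Taking $r=1$ and a polylogarithmic $\lambda$ shows that Theorem 1 is optimal up to logarithmic factors. For constant $\lambda$ and $r=N\le d$, the average has the single-agent radius $\sqrt d$. On the same data, the pooled noise $(\sum_iV_{T,i})^{-1}\sum_iS_{T,i}$ has radius $O(\sqrt{d/N})$ at constant confidence (Abbasi-Yadkori et al., 2011). The dependence on $K$ is therefore a cost of averaging itself. Part (b) shows that the radius of Dai et al. (2023) cannot gain from $N$ in their more general setting of arbitrary contexts.

**Regret and Communication Complexity.** Theorem 1 yields the following guarantee (proof in App. D).

**Theorem 3.** *For contexts as in Assumption 1 and $\lambda\ge1/(NT)$, with probability at least $1-\delta$, FA-UCB uses at most $3\gamma_T$ communication rounds and its total regret satisfies*
$$R_T\le6R\ell^6(1+\gamma_T)\sqrt{NT}+6BN\sqrt{\lambda\gamma_TT}+16\ell^7N\gamma_T.$$

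Treat $B$ and $R$ as constants. For $\lambda=3/N$, concavity gives $\gamma_T\le\log\det(I+\frac13\sum_{t,i}x_{t,i}x_{t,i}^\top)$, which is $\widetilde O(\tilde d)$ for wide networks (Dai et al., 2023, Lemma 1). Hence
$$R_T=\widetilde O(\tilde d\sqrt{TN}+\tilde dN).$$
For $N\le T$, this is the bound of centralized Neural UCB run for $TN$ iterations (Zhou et al., 2020).

For $\lambda=\ell^7$, no weights are used and $R_T=\widetilde O(\tilde d_{\max}\sqrt{TN}+N(\tilde d_{\max}T)^{1/2})$. The second term then comes from ridge shrinkage.

### 4.2 Proof Sketch

Under a shared policy, all $V_{t,i}$ are close to one predictable matrix. We approximate that matrix by a member of a fixed family of size $e^{\widetilde O(\gamma)}$ and expand each $V_{t,i}^{-1}$ around it. This reduces $e_t$ to polynomials in the fluctuations of the local Gram matrices.

These polynomials are not martingales. We therefore introduce one *ghost agent*, which follows the shared policy without influencing it, and replace every agent's future queries by those of the ghost. The same ghost serves all agents. After sparsification, the union bound over its future costs $\widetilde O(\gamma)$ in total, instead of $\widetilde O(\gamma)$ per agent.

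The variances of the resulting martingales involve polynomials of lower degree, which can be large for a few agents and directions. By induction, we split each of these into a uniformly small part and a part with a short description. A martingale inequality controls the first part, and matrix concentration controls the second.

## 5 Conclusion

Averaging reduces adaptive noise by $\sqrt N$, up to logarithmic factors, when the agents share a policy and a context distribution. Neither condition can be dropped, and a dependence on $\log K$ is unavoidable. The powers of $\ell$ are large and unoptimized. We have not treated unweighted regression with $\lambda\approx1$, nor redone the finite-width linearization for the weighted loss.

## A Related Works

**Averaging and Federated Bandits.** Averaged regression is well understood for independent data (Rosenblatt & Nadler, 2016; Dobriban & Sheng, 2021). Federated bandit algorithms usually avoid our question. They either pool exact or sketched statistics (Wang et al., 2020; Yang et al., 2026), or fit each batch under a fixed policy (Amani et al., 2023; Shi et al., 2023). Linear speedup is known for those methods. The new point in Theorem 3 is that it holds for a plain average of estimators trained on their entire adaptive histories.

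**Adaptive Regression.** For one estimator, adaptivity can inflate the radius by the square root of the dimension (Khamaru et al., 2021; Lattimore, 2023). Lin et al. (2023) reduce this cost when only a few coordinates are adaptive, whereas we allow all coordinates to be adaptive. Theorem 2 builds on the single-agent sign construction of Lattimore & Szepesvári (2020, Exercise 20.2).

**Techniques.** Lemma 1 is a signed version of the dynamic matrix inequality of Zhang et al. (2021), who also rescale samples of high leverage. Lemma 2 is Maurey's sampling argument, and Lemma 3 adapts the perceptron-type covering argument of Zhang (2002). The ghost is a decoupled tangent sequence, used in a Lindeberg replacement. Equation (3) is the classical Fourier treatment of triangular truncation.

## B Proof of the Confidence Bound (Theorem 1)

By scaling, take $R=1$. Put
$$\varepsilon=\ell^{-2},\qquad g=\ell^{-1},\qquad k_0=\lceil\log_2(NT)\rceil.$$
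Since $C_0$ is large, every quantity of order $\log(2KNT/\delta)$ below is at most a small constant times $\ell$. In particular, $(1+8g)^{k_0}\le2$.

For $\omega\in\mathbb Z_{2T}$, let $\chi_\omega(t)=\exp(\pi\sqrt{-1}\,\omega t/T)$, and let $|\omega|$ be the cyclic distance from $\omega$ to $0$. Norms of complex vectors are Hermitian.

### B.1 Two Reductions

For each $t$, draw a pool of $\lceil TN^2/\delta\rceil$ context sets in advance, and let the agents sample from it with replacement. Without collisions this reproduces the original process, so the total variation distance is at most $\delta/2$. We condition on the pools and prove the theorem with failure probability $\delta/2$.

Let $\mathcal Z$ be the set of normalized nonzero pool vectors. It has at most $M=KT\lceil TN^2/\delta\rceil$ elements, and we work in its span. Given the past, the $x_{t,i}$ are i.i.d. with a predictable law $\mu_t$. Define
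$$\Sigma_t=\int xx^\top d\mu_t,\qquad\Gamma_t=\lambda I+\sum_{s\le t}\Sigma_s,\qquad\xi_t(x)=xx^\top-\Sigma_t.$$

Halt the process, by setting all later queries to zero, as soon as $V_{t,i}\preceq2\Gamma_t$ fails for some $i$. Until then $P_{t-1}\succeq\Gamma_{t-1}^{-1}/2$. Hence $\|x\|^2_{\Gamma_t^{-1}}\le2\rho$ always holds on the support of $\mu_t$.

### B.2 The Good Event

**Lemma 1.** *Let $x_t$ have conditional law $\mu_t$. With probability at least $1-e^{-2\ell^2}$, for all $t$ and $\omega$, the real and imaginary parts of $\Gamma_t^{-1/2}\sum_{s\le t}\chi_\omega(s)\xi_s(x_s)\Gamma_t^{-1/2}$ have norm at most $\varepsilon/4$.*

*Proof.* Fix $a\in[-1,1]^T$ and put $h=\varepsilon/8$. Let
$$Y_t=\frac h{2\rho}\sum_{s\le t}\big(a_s\xi_s(x_s)-h\Sigma_s\big),\qquad\Phi_t=\operatorname{tr}\exp(\Gamma_t^{-1/2}Y_t\Gamma_t^{-1/2}).$$
The matrix $X=\frac{ha_t}{2\rho}\Gamma_t^{-1/2}\xi_t(x_t)\Gamma_t^{-1/2}$ is conditionally centered and has norm at most $1$. Thus
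$$\log\mathbb E_{t-1}e^X\preceq\mathbb E_{t-1}X^2\preceq\frac{h^2}{2\rho}\Gamma_t^{-1/2}\Sigma_t\Gamma_t^{-1/2}.$$
The inequality $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2015, Corollary 3.4.2) now gives
$$\mathbb E_{t-1}\Phi_t\le\operatorname{tr}\exp(\Gamma_t^{-1/2}Y_{t-1}\Gamma_t^{-1/2})\le\Phi_{t-1}+M.$$
The last step holds because congruence by the contraction $\Gamma_t^{-1/2}\Gamma_{t-1}^{1/2}$ multiplies each ordered eigenvalue by a number in $[0,1]$ (Ostrowski's theorem).

Therefore $\mathbb E\Phi_t\le2TM$. By Markov's inequality, $\sum_{s\le t}a_s\xi_s(x_s)\preceq2h\Gamma_t$ except with probability $2TMe^{-\ell^3/128}$. Take a union bound over $t$ and over $a=\pm\operatorname{Re}\chi_\omega,\ \pm\operatorname{Im}\chi_\omega$. ∎

Let $\mathcal G$ be the event that the conclusion of Lemma 1 holds for every agent, that all $|\eta_{t,i}|\le\ell$, and that
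$$\sum_{s\le t}\operatorname{tr}(\Gamma_s^{-1}\Sigma_s)\le2\sum_{s\le t}\|x_{s,i}\|^2_{\Gamma_s^{-1}}+2\quad\text{for all }t,i.$$
For $X_s\in[0,2\rho]$, the process $\exp\big(\sum_s(\frac12\mathbb E_{s-1}X_s-X_s)/(2\rho)\big)$ is a supermartingale. So the last condition fails with probability at most $Ne^{-1/(2\rho)}$, and $\Pr(\mathcal G)\ge1-\delta/4$.

On $\mathcal G$, taking $\omega=0$ shows that the process never halts and that $V_{t,i}\preceq2V_{t,j}$. Since $\|x_{s,i}\|^2_{V_{s,i}^{-1}}\le\log(\det V_{s,i}/\det V_{s-1,i})$, we also obtain
$$\operatorname{tr}\big(\Gamma_t^{-1}(\Gamma_t-\lambda I)\big)\le4\gamma_t+2.\tag{2}$$

### B.3 Reference Matrices

For an integer $\gamma\ge1$, put $n=\gamma\ell^5$ and $q=\gamma\ell^6$.

**Lemma 2.** *Let $A=\sum_zc_zzz^\top$ with unit vectors $z$, where $\sum|c_z|zz^\top\preceq5I$ and $\sum|c_z|\le b\le7\gamma$. Let $\tilde A$ be the average of $n$ independent matrices, each equal to $b\operatorname{sgn}(c_z)zz^\top$ with probability $|c_z|/b$, and to zero otherwise. Then $\mathbb E\tilde A=A$ and $\mathbb E\|\tilde A-A\|\le\varepsilon/4$.*

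*Proof.* Each sample has norm at most $b$ and second moment at most $5bI$. Matrix Bernstein (Tropp, 2015, Corollary 6.2.1) bounds the expected error by $\sqrt{10b\log(2M)/n}+2b\log(2M)/(3n)\le\varepsilon/4$. ∎

Let $\mathcal U_\gamma$ consist of the matrices $\lambda I+\frac\gamma n\sum_{j\le n}c_jz_jz_j^\top$, where $z_j\in\mathcal Z$ and $c_j\in[0,\lambda+T]$ is a multiple of $\varepsilon\lambda/8$. This family is deterministic, and $|\mathcal U_\gamma|\le e^q$.

Fix $\gamma$ and $U\in\mathcal U_\gamma$. Stop the process just before the first $s$ at which $\Gamma_s\preceq2U$ or $\operatorname{tr}(U^{-1}(\Gamma_s-\lambda I))\le2\gamma$ fails, again by setting queries to zero. This rule is predictable. Then multiply all vectors by $U^{-1/2}$ and renormalize $\mathcal Z$. Until App. B.7, all symbols refer to this stopped and whitened process. It satisfies
$$\|x\|^2\le4\rho\ \text{ on the support of }\mu_s,\qquad\sum_s\Sigma_s\preceq2I,\qquad\sum_s\operatorname{tr}\Sigma_s\le2\gamma.$$
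On $\mathcal G$ it also satisfies $\|\sum_{s\le t}\chi_\omega(s)\xi_s(x_{s,i})\|\le\varepsilon$. Put $E_{t,i}=\sum_{s\le t}\xi_s(x_{s,i})$.

The *dictionary* $\mathcal D$ consists of the nonzero sums of at most $n$ matrices $\pm zz^\top$, $z\in\mathcal Z$, each scaled to operator norm $1$. Any $A$ as in Lemma 2, built from vectors in $\mathcal Z$, lies in $(\|A\|+\varepsilon/4)\operatorname{conv}\mathcal D$.

### B.4 Words and Tests

A *word* $w$ is a string of at most $k_0$ letters from $\mathcal D\cup\{\mathsf E\}$. Its *degree* is the number of letters $\mathsf E$. We write $w(Y)$ for the matrix product with $Y$ substituted for $\mathsf E$.

Let $\Lambda=\sum_\omega(1+|\omega|)^{-1}=O(\log2T)$, and define the probability distribution $\mathsf m(\omega)=1/(\Lambda(1+|\omega|))$. Summing a geometric series gives
$$\mathbb 1\{j\ge0\}=\sum_\omega c_\omega\chi_\omega(j)\quad(-T\le j<T),\qquad|c_\omega|\le\Lambda\mathsf m(\omega).\tag{3}$$

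For an array of vectors $u=(u_{t,i})_{0\le t\le T,\,i\le N}$, define
$$\hat u_i(\omega)=\sum_t\chi_\omega(t)u_{t,i},\qquad\|u_i\|_*^2=\sum_\omega\mathsf m(\omega)\|\hat u_i(\omega)\|^2,\qquad\|u\|_*^2=\sum_i\|u_i\|_*^2.$$
Write $\langle u,v\rangle=\sum_{t,i}u_{t,i}^\top v_{t,i}$ and $u^\omega_{t,i}=\chi_\omega(t)u_{t,i}$.

An *atom* is an array with a single nonzero entry, which lies in $\pm\mathcal Z$. Let $\mathcal S$ be the set of sums of at most $q$ atoms. A *test* is an array $u^\omega$, where $u$ either belongs to $\mathcal S$ or places one $z\in\mathcal Z$ at one time for all agents. There are at most $e^{q\ell}$ tests.

**Proposition 1.** *With probability at least $1-\delta/2$, the event $\mathcal G$ holds and, for all $\gamma$, $U\in\mathcal U_\gamma$, tests $u$ and words $w$,*
$$F(u,w):=\sum_{t,i}u_{t,i}^\top w(E_{t,i})S_{t,i}\quad\text{satisfies}\quad|F(u,w)|\le\ell^2\,4^{-\deg w}\sqrt q\,\|u\|_*.$$

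The proof occupies Apps. B.5 and B.6. It uses the following decomposition, where
$$(\mathsf Ku)_{s,i}=\sum_\omega\mathsf m(\omega)\chi_\omega(-s)\hat u_i(\omega).$$
Since $\mathsf m$ is symmetric, $\mathsf K$ is real and symmetric, and $\langle u,\mathsf Ku\rangle=\|u\|_*^2$ for real $u$.

**Lemma 3.** *Let $v=(v_{s,i})_{s\in[T],i\in[N]}$ be real. Suppose that $|\langle u',v\rangle|\le\frac\tau2\sqrt q\|u'\|_*$ for all $u'\in\mathcal S$ supported on times in $[T]$. Then some $u'\in\mathcal S$ satisfies*
$$\|u'\|_*\le\sqrt q,\qquad|z^\top(v-\tau\mathsf Ku')_{s,i}|\le\tau\quad\text{for all }z\in\mathcal Z,\ s\in[T],\ i\in[N].$$

*Proof.* Start from $u'=0$. While some atom $a$ has $\langle a,v-\tau\mathsf Ku'\rangle>\tau$, add $a$ to $u'$. Atoms have $\|a\|_*=1$, so after $j\le q$ steps,
$$\tfrac\tau2(\|u'\|_*^2+j)\le\langle u',v\rangle\le\tfrac\tau2\sqrt q\|u'\|_*.$$
Thus $\|u'\|_*\le\sqrt q$ and $j\le q/4$, and the procedure stops inside $\mathcal S$. ∎

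### B.5 The Ghost Agent

Draw $x_s'\sim\mu_s$ using independent seeds that the policy never sees. Let $\mathbb E'$ denote expectation over these seeds, with the real data fixed. Put
$$G_t=\sum_{s\le t}\xi_s(x'_s),\qquad D_{s,i}=E_{s-1,i}-G_s,\qquad\nu_{s,i}=\delta_{x_{s,i}}-\mu_s,$$
$$\mathcal R_{s,i}(w;Y)=\int w(Y+\xi_s(x))S_{s-1,i}\,\nu_{s,i}(dx)+\eta_{s,i}\,w(Y+\xi_s(x_{s,i}))\,x_{s,i}.$$

**Replacement identity.** Fix $t$ and $i$, and let $X_s=E_{s,i}+G_t-G_s$. Then
$$w(E_{t,i})S_{t,i}=\sum_{s\le t}\big[w(X_s)S_{s,i}-w(X_{s-1})S_{s-1,i}\big].$$
Here $X_s=D_{s,i}+G_t+\xi_s(x_{s,i})$ and $X_{s-1}=D_{s,i}+G_t+\xi_s(x'_s)$. The matrix $D_{s,i}+G_t$ does not involve $x'_s$. Integrating out $x'_s$ in the $s$th term gives
$$F(u,w)=\mathbb E'\,\Xi,\qquad\Xi=\sum_{t,i}\sum_{s\le t}u_{t,i}^\top\mathcal R_{s,i}(w;D_{s,i}+G_t).\tag{4}$$

All matrices substituted into $w$ here have norm at most $T$. Parseval's identity gives $\sum_{t,i}\|u_{t,i}\|\le\sqrt{2NT\Lambda}\,\|u\|_*$. So on $\mathcal G$, every ghost satisfies
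$$|\Xi|\le3\ell T^{k_0+2}\sqrt{2NT\Lambda}\,\|u\|_*\le e^{\ell^2/2}\|u\|_*.\tag{5}$$

**Replacing the ghost by dictionary letters.** Call the ghost *good* if it satisfies the conclusion of Lemma 1 and $\sum_s\|x'_s\|^2\le5\gamma$. By Lemma 1 and a Chernoff bound, this has conditional probability at least $1-2e^{-2\ell^2}$.

For a good ghost, Lemma 2 places the real and imaginary parts of $\sum_s\chi_\omega(s)\xi_s(x'_s)$ in $\varepsilon\operatorname{conv}\mathcal D$. Since $2\Lambda\varepsilon\le g$, equation (3) gives
$$G_t=g\,\mathbb E[\zeta\chi_\omega(t)A]\quad\text{for all }t.$$
This expectation is over auxiliary variables with $|\zeta|\le1$, $\omega\sim\mathsf m$ and $A\in\mathcal D$. Use an independent copy for each occurrence of $G_t$. Then, for all $Y$ and $t$,
$$w(Y\pm G_t)=\sum_Jg^{|J|}\,\mathbb E\big[\zeta_J\,\chi_{\Omega_J}(t)\,w_J(Y)\big].\tag{6}$$
Here $J$ ranges over subsets of the positions of $\mathsf E$, and $w_J$ has dictionary letters at those positions. Also $|\zeta_J|\le1$ and $\Omega_J\sim\mathsf m^{*|J|}$.

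If $j$ frequencies sum to $\omega$, one of them has size at least $|\omega|/j$, and hence has mass at most $j\,\mathsf m(\omega)$. Summing over its position gives $\mathsf m^{*j}\le j^2\mathsf m$. Consequently
$$\mathbb E\|u^{\Omega_J}\|_*\le(|J|+1)\|u\|_*\le2^{|J|}\|u\|_*.$$
For a word of degree $k$, it follows that
$$\sum_Jg^{|J|}4^{-(k-|J|)}\,\mathbb E\|u^{\Omega_J}\|_*\le4^{-k}(1+8g)^k\|u\|_*\le2\cdot4^{-k}\|u\|_*.\tag{7}$$

Finally, put $Z_{s,i}=\sum_{t\ge s}u_{t,i}$. For a good ghost, (6) yields
$$\Xi=\sum_Jg^{|J|}\,\mathbb E\big[\zeta_J\,\mathcal M(u^{\Omega_J},w_J)\big],\qquad\mathcal M(u,w)=\sum_{s,i}Z_{s,i}^\top\mathcal R_{s,i}(w;D_{s,i}).\tag{8}$$
Reveal the ghost's seeds at time $0$. Within each iteration, reveal the queries and then the noises, one agent at a time. In this filtration $D_{s,i}$ is predictable, so $\mathcal M(u,w)$ is a martingale sum for each fixed $(u,w)$.

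### B.6 Proof of Proposition 1

For a real square-integrable martingale $L$, Bercu & Touati (2008, Theorem 2.1) give
$$\Pr\big(|L|\ge x,\ [L]+\langle L\rangle\le\sigma^2\big)\le2e^{-x^2/(2\sigma^2)}.$$
The same bound holds for a predictably weighted sum of $1$-sub-Gaussian noises, with the sum of squared weights as the variation. Hence, for a complex sum of either kind and deterministic $\sigma$, the implication
$$\text{variation}\le\sigma^2\quad\Longrightarrow\quad|L|\le6\sigma\sqrt{q\ell}\tag{9}$$
fails with probability at most $4e^{-9q\ell}$.

Below we apply (9) to a fixed list of sums. They are indexed by $\gamma,U,u,w$, and possibly a position in $w$ and an element of $\mathcal S$. There are at most $e^{4q\ell}$ sums for each $\gamma$. So the event $\mathcal H$ that all these implications hold has probability at least $1-e^{-\ell^7}$.

By Markov's inequality, with probability at least $1-\delta/2$ the real data lie in $\mathcal G$ and give $\mathcal H$ conditional probability at least $1-e^{-2\ell^2}$. Fix such data, together with $\gamma$ and $U$.

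We induct on $k=\deg w$. It suffices to show that, for a good ghost and on $\mathcal H$, every test $u$ and every word $w$ of degree at most $k$ satisfy
$$|\mathcal M(u,w)|\le\tfrac14\ell^2\,4^{-\deg w}\sqrt q\,\|u\|_*.\tag{10}$$
Indeed, (7) and (8) then give $|\Xi|\le\frac12\ell^24^{-k}\sqrt q\|u\|_*$. The remaining ghosts have probability at most $e^{-\ell^2}$. By (5), they contribute at most $e^{-\ell^2/2}\|u\|_*\le4^{-k}\|u\|_*$ to (4).

Lower degrees in (10) are covered by earlier stages of the induction, so let $\deg w=k$.

**Step 1: Left factors.** For a sequence $b=(b_s)_{s\in[T]}$, let $\|b\|_W$ be the infimum of $\sum_\omega\|a_\omega\|$ over representations $b_s=\sum_\omega\chi_\omega(s)a_\omega$. This norm is submultiplicative and dominates $\max_s\|b_s\|$. By (3) and the definition of $\mathsf K$,
$$\|Z_{\cdot,i}\|_W\le\Lambda\|u_i\|_*,\qquad\|D_{\cdot,i}\|_W\le2\Lambda\varepsilon\le g-4\rho,\qquad\|(\mathsf Ku')_{\cdot,i}\|_W\le\|u'_i\|_*.$$

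Let $\bar\xi_s(x)=xx^\top+\Sigma_s$, so that $\pm\xi_s(x)\preceq\bar\xi_s(x)\preceq8\rho I$. Define the seminorm
$$[p]_i^2=\sum_s\int\|p_{s,i}(x)\|^2_{\bar\xi_s(x)}\,(\delta_{x_{s,i}}+\mu_s)(dx).$$
If $p$ does not depend on $x$, then $[p]_i\le3\|p_{\cdot,i}\|_W$, because $\sum_s(x_{s,i}x_{s,i}^\top+3\Sigma_s)\preceq9I$.

For a word $w'$ of degree $a$, put
$$p_{s,i}(x)=w'(D_{s,i}+\xi_s(x))^\top Z_{s,i},\qquad p^\circ_{s,i}=w'(D_{s,i})^\top Z_{s,i}.$$
We claim that
$$\|p^\circ_{\cdot,i}\|_W\le\Lambda g^a\|u_i\|_*,\qquad[p-p^\circ]_i\le\varepsilon\Lambda g^a\|u_i\|_*,\qquad[p]_i\le4\Lambda g^a\|u_i\|_*.\tag{11}$$
The first bound is submultiplicativity. For the second, use
$$w'(D+\xi)-w'(D)=\sum_{w'=w_1\mathsf Ew_2}w_1(D)\,\xi\,w_2(D+\xi)$$
and $\|w_2(D+\xi)^\top\xi b\|_{\bar\xi}\le8\rho g^{\deg w_2}\|b\|_{\bar\xi}$. Together they give $[p-p^\circ]_i\le24a\rho\Lambda g^{a-1}\|u_i\|_*$, and $24a\rho\le\varepsilon g$. The third bound follows from the first two.

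**Step 2: Splitting the martingale.** The part of $\mathcal M(u,w)$ that contains the fresh noises is $\sum_{s,i}\eta_{s,i}\,p_{s,i}(x_{s,i})^\top x_{s,i}$, with $p$ built from $w'=w$. By (9) and (11), its modulus is at most
$$24\Lambda\sqrt\ell\,g^k\sqrt q\,\|u\|_*.\tag{12}$$

Since $\nu_{s,i}$ has total mass zero, we may subtract $w(D_{s,i})$ inside the remaining integrals. We then telescope in the other order:
$$w(D+\xi)-w(D)=\sum_{w=w'\mathsf Ew''}w'(D+\xi)\,\xi\,w''(D).$$
Each split $w=w'\mathsf Ew''$ contributes
$$L(v)=\sum_{s,i}\int p_{s,i}(x)^\top\xi_s(x)\,v_{s,i}\,\nu_{s,i}(dx),\qquad v_{s,i}=w''(E_{s-1,i}-G_s)S_{s-1,i}.$$
Fix a split, and write $a=\deg w'$ and $b=\deg w''=k-1-a$. If $k=0$, there are no splits.

**Step 3: Right factors.** Let $u'\in\mathcal S$ be supported on times in $[T]$. Shifting it back by one time step preserves its norm and its membership in $\mathcal S$. Therefore (6), the induction hypothesis and (7) give
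$$|\langle u',v\rangle|\le2\ell^24^{-b}\sqrt q\,\|u'\|_*.$$
Apply Lemma 3 with the deterministic value $\tau=4\ell^24^{-b}$. This produces some $u'\in\mathcal S$, and we set $\hat v=\tau\mathsf Ku'$.

*The uniformly small part.* For each fixed $u'$, the quantity $L(v-\hat v)$ is a martingale sum, and we include all of these in the list defining $\mathcal H$. For the $u'$ just chosen, $|x^\top(v-\hat v)_{s,i}|\le2\sqrt\rho\,\tau$ on the support of $\mu_s$. Hence the integrand $f$ satisfies
$$|f_{s,i}(x)|^2\le8\rho\tau^2\|p_{s,i}(x)\|^2_{\bar\xi_s(x)}.$$
By (11), the variation is at most
$$3\sum_{s,i}\int|f_{s,i}|^2\,d(\delta_{x_{s,i}}+\mu_s)\le384\rho\tau^2\Lambda^2g^{2a}\|u\|_*^2.$$
Since $6\sqrt{384\rho\ell}\le\varepsilon$, implication (9) gives
$$|L(v-\hat v)|\le\varepsilon\tau\Lambda g^a\sqrt q\,\|u\|_*.$$

*The part with a short description.* Expand $p^\circ$ and $\hat v$ in characters. On $\mathcal G$,
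$$\Big|\sum_s(p^\circ_{s,i})^\top\xi_s(x_{s,i})\hat v_{s,i}\Big|\le\varepsilon\|p^\circ_{\cdot,i}\|_W\|\hat v_{\cdot,i}\|_W.$$
The contribution of $p-p^\circ$ for agent $i$ is at most $[p-p^\circ]_i[\hat v]_i$. By (11) and Cauchy–Schwarz,
$$|L(\hat v)|\le4\varepsilon\tau\Lambda g^a\sum_i\|u_i\|_*\|u'_i\|_*\le4\varepsilon\tau\Lambda g^a\sqrt q\,\|u\|_*.$$

**Step 4: Summation.** Since $\varepsilon\ell^2=1$, all splits together contribute at most
$$20\Lambda\sum_{a<k}g^a4^{-(k-1-a)}\sqrt q\,\|u\|_*\le160\Lambda\,4^{-k}\sqrt q\,\|u\|_*.$$
Adding (12) proves (10), because $160\Lambda+24\Lambda\sqrt\ell\le\ell^2/4$. ∎

### B.7 Putting Things Together

Return to the original coordinates, on the event of Proposition 1. Fix $t$ and let $\gamma=\lfloor4\gamma_t\rfloor+3$.

By (2), Lemma 2 applies to $\Gamma_t^{-1/2}(\Gamma_t-\lambda I)\Gamma_t^{-1/2}$ with $b=\gamma$. Choose a sample with error at most $\varepsilon/4$. In the original coordinates, its nonzero terms are $\frac\gamma n\,c\,zz^\top$ with $c=\|z\|^{-2}_{\Gamma_t^{-1}}\in[\lambda,\lambda+T]$. Rounding each $c$ down to the grid gives $U\in\mathcal U_\gamma$ with
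$$(1-\tfrac\varepsilon2)\Gamma_t\preceq U\preceq(1+\tfrac\varepsilon2)\Gamma_t,\qquad\operatorname{tr}\big(\Gamma_t^{-1}(U-\lambda I)\big)\le\gamma.$$

The process associated with $U$ is therefore not stopped through time $t$. In its coordinates,
$$V_{t,i}=I+\Delta+E_{t,i},\qquad\|\Delta\|\le\varepsilon.$$
The matrix $\Delta$ is the difference of the whitened versions of $\Gamma_t-\lambda I$ and $U-\lambda I$. Each has trace at most $2\gamma$ and norm at most $2$. By Lemma 2, $\Delta\in2\varepsilon\operatorname{conv}\mathcal D$.

Take the test that places $z\in\mathcal Z$ at time $t$ for every agent. Its norm is $\sqrt N$. Expanding into words, Proposition 1 gives
$$\Big|\sum_iz^\top(\Delta+E_{t,i})^kS_{t,i}\Big|\le\ell^2(\tfrac14+2\varepsilon)^k\sqrt{qN}\qquad(k\le k_0).$$
The Neumann series for $V_{t,i}^{-1}$, truncated at degree $k_0$, has remainder of norm at most $1/(NT)$, while $\|S_{t,i}\|\le T\ell$. In the original coordinates we conclude that
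$$|z^\top e_t|\le\big(2\ell^2\sqrt{q/N}+\ell/N\big)\|z\|_{U^{-1}}\le9\ell^5\sqrt{\frac{1+\gamma_t}N}\,\|z\|_{P_t},$$
using $q=\gamma\ell^6$, $\gamma\le4(1+\gamma_t)$ and $U^{-1}\preceq2P_t$. This proves Theorem 1. ∎

## C Proof of the Lower Bound (Theorem 2)

**Construction.** Let $z,f_1,\dots,f_r,b_1,\dots,b_d$ be orthonormal, and let $n=\lceil\lambda\rceil$. Context sets are padded to size $K$ by repetition. There are three stages.

1. For each $l\le d$, offer $\{b_l,z\}$ for $n$ iterations and play $b_l$. Agent $i$ accumulates the noise sum $\sqrt n\,\zeta_i$, where $\zeta_i\sim\mathcal N(0,I_d)$.
2. Offer agent $i$ the single context $(z+f_{J_i})/\sqrt2$, where the labels $J_i$ are independent and uniform on $[r]$. Let $Y_a=\sum_{i:J_i=a}\zeta_i$, and define $A\in\mathbb R^{r\times d}$ by $A_{al}=\operatorname{sgn}(Y_{al})/\sqrt d$. Use shared fair coins for unused labels.
3. For each $l\le d$, offer the $2^r$ contexts $(b_l+\sum_as_af_a)/\sqrt2$, $s\in\{\pm d^{-1/2}\}^r$, for $n$ iterations. Every agent plays the one with $s_a=A_{al}$.

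All contexts have norm at most $1$, and $\gamma_T\le T/\lambda\le5d$.

**The error.** Put $Q=AA^\top$ and $\lambda'=\lambda+3n/2$. Then
$$V_{T,i}=\begin{pmatrix}\lambda&0\\0&C\end{pmatrix}+\tfrac12(z+f_{J_i})(z+f_{J_i})^\top,\qquad C=\begin{pmatrix}\lambda I+\frac n2Q&\frac n2A\\[2pt]\frac n2A^\top&\lambda'I\end{pmatrix}.$$
The upper right block of $C^{-1}$ is
$$-\frac n{2\lambda'\lambda}(I+\kappa Q)^{-1}A,\qquad\kappa=\frac n{2\lambda}\Big(1-\frac n{2\lambda'}\Big)\in[\tfrac13,1].$$
Apply the Sherman–Morrison formula, whose denominator lies in $[1,2]$. The noise from stage 1 contributes to $z^\top e_T$ the amount
$$X=\frac{\lambda^{-3/2}}N\sum_{a\le r}\alpha_a\,f_a^\top(I+\kappa Q)^{-1}AY_a,$$
where $\alpha_a\in[\frac1{20},\frac14]$ depends only on $A$.

**Moments.** Let $N_a$ count the agents with label $a$. The entries of $A$ have independent uniform signs and are independent of the labels. Moreover,
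$$\mathbb E[Y_a\mid A,J]=\sqrt{2N_ad/\pi}\;A^\top f_a.$$
Since $Q_{aa}=1$, Cauchy–Schwarz in the eigenbasis of $Q$ gives
$$[(I+\kappa Q)^{-1}Q]_{aa}\ge\frac1{1+\kappa(Q^2)_{aa}}.$$
As $\mathbb E(Q^2)_{aa}=1+(r-1)/d\le2$, the right side has expectation at least $1/3$. Hölder's inequality and $N\ge r$ give
$$\mathbb E\sqrt{N_a}\ge\frac{(\mathbb EN_a)^{3/2}}{(\mathbb EN_a^2)^{1/2}}\ge\sqrt{\frac N{2r}}.$$
Also $\|(I+\kappa Q)^{-1}A\|\le1$ and $\sum_a\mathbb E\|Y_a\|^2=Nd$. Therefore
$$\mathbb EX\ge\frac{\lambda^{-3/2}}{60\sqrt\pi}\sqrt{\frac{rd}N},\qquad\mathbb EX^2\le\frac{\lambda^{-3}\,rd}{16N}.$$

By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability bounded below by a constant. Given the design and the noise from stage 1, the remaining noise contributes a symmetric variable, which at most halves this probability. Since $\|z\|_{P_T}\le\lambda^{-1/2}$, part (a) follows.

For part (b), let each agent independently run the construction with $N=r=1$. The average contribution then has mean at least $\lambda^{-3/2}\sqrt d/(60\sqrt\pi)$ and second moment at most $\lambda^{-3}d/16$, so the same argument applies. To implement these private policies by one shared policy, add to each context set a third, unplayed arm that identifies the agent. ∎

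## D Proof of the Regret and Communication Bounds (Theorem 3)

FA-UCB uses a shared policy. Since $P_{t-1}\preceq P_{t_0}$, its weights ensure the leverage condition of Theorem 1. We work on the event of that theorem.

Fix an iteration $t$, and let $P=P_{t_0}$ be the current broadcast. The comparison between agents gives $V_{t_0,j}\preceq2P^{-1}$ for all $j$. Some agent $j$ had not signalled before iteration $t$, so $\sum_{t_0<s\le t}\|x_{s,j}\|_P^2\le2$ and hence $V_{t,j}\preceq4P^{-1}$. It follows that $P\preceq8V_{t,i}^{-1}$ for every $i$. Summing over all iterations, each with its own $P$, gives
$$\sum_{t,i}\|x_{t,i}\|_P^2\le8\sum_i\log\det(V_{T,i}/\lambda)=8N\gamma_T.\tag{13}$$

By (1) and Theorem 1, every context satisfies $|z^\top(\bar\theta_{t_0}-\theta^*)|\le\beta_{t_0}\|z\|_P$. If the selected context has weight $1$, optimism bounds its regret by $2\beta_T\|x_{t,i}\|_P$. Otherwise $\|x_{t,i}\|_P^2=\rho$, and the regret is at most $2=2\|x_{t,i}\|_P^2/\rho$. By Cauchy–Schwarz and (13),
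$$R_T\le2\beta_TN\sqrt{8T\gamma_T}+16N\gamma_T/\rho,$$
which implies the stated bound.

In a completed epoch, every agent has $\sum_s\|x_{s,i}\|^2_{V_{t_0,i}^{-1}}\ge1/2$. Its determinant therefore grows by a factor of at least $3/2$. The number of communication rounds is thus at most $\gamma_T/\log(3/2)\le3\gamma_T$. ∎
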